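# A Short Probabilistic Analysis of the k-Median Relaxation in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ points be drawn independently and uniformly from the unit square, and let $k\to\infty$ with $k=o(n/\log n)$. Ahn, Cooper, Cornuéjols and Frieze proved that the strong linear programming relaxation of the $k$-median problem then has value almost surely asymptotic to $2n/(3\sqrt{\pi k})$, which is within .3 percent of the optimum. We derive this formula from two short deterministic inequalities and one probabilistic fact: every cell of a grid receives nearly its share of the points. The same argument, with Fejes Tóth's theorem on sums of moments, gives the exact limit of the relative gap. A small addition extends both results to all $k\to\infty$ with $k=o(n)$.

## 1. Introduction

Exact algorithms for the $k$-median problem commonly rely on a linear programming bound that is very accurate in practice. Ahn, Cooper, Cornuéjols and Frieze [1] explained this for random points in the plane by finding the asymptotic value of the bound. The optimum itself had been studied earlier by Fisher and Hochbaum [4], Papadimitriou [6] and Zemel [8]. In this paper we give a simpler proof of the planar theorem, which is the main result of [1].

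Let $X=\{X_1,\dots,X_n\}$ be points with distances $d_{ij}$, and let $1\le k\le n$ be an integer. We seek $k$ of the points, the medians, so that the total distance from the points to their nearest medians is least. This least total is

$$z_{IP}=\min\sum_{i,j}d_{ij}y_{ij}\tag{1}$$

subject to

$$\sum_j y_{ij}=1\quad\text{for all } i,\tag{2}$$

$$\sum_j x_j=k,\tag{3}$$

$$0\le y_{ij}\le x_j\le 1\quad\text{for all } i,j,\tag{4}$$

$$x_j\in\{0,1\}\quad\text{for all } j.\tag{5}$$

Dropping (5) gives the relaxation, whose value is $z_{LP}\le z_{IP}$.

We write $a^+=\max(a,0)$, and $\lambda$ denotes area. The notation $Y_n\sim u_n$ a.s. means that $Y_n/u_n\to1$ almost surely. Our exceptional events have summable probabilities, so the Borel–Cantelli lemma applies however the instances for different $n$ are related.

The proof in [1], the only earlier one we know, puts $x_j=k/n$ and assigns each point to its nearest neighbors. It then needs tail estimates for the number of points in a disc and for the sum of their distances to its center. It needs both again for quarter discs near the boundary, a fifth estimate for the number of boundary points, and a sixth for the dual solution.

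We instead make $x_j$ proportional to the *area* of a Voronoi region of $X_j$. These regions partition every disc, so (2) holds exactly for every configuration. No points have to be counted in discs, and boundary points need no separate estimate. For the lower bound we keep the constant multiplier of [1], but integrate over the square instead of summing over the sample. The random sums of [1] then become the volume of a cone.

Section 2 contains the whole proof of the formula for $z_{LP}$ and uses no outside result. Section 3 treats $z_{IP}$ and the gap. Section 4, which is not needed for the theorem of [1], covers the larger range $k=o(n)$. This answers part of a question left open in [1].

Comparing a random location problem with its continuous version is an idea from [4], [6] and [8], and the hexagonal placement in Section 3 is the one used in [6]. Moving fractional medians to nearby points is familiar from LP rounding, for example [2]. Averaging over translations is also a standard device.

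We close this section with our only tail estimate, Chernoff's bound.

**Lemma 1.** If $B$ is binomial with mean $\mu$ and $0<\varepsilon<1$, then $\Pr(B\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}$.

*Proof.* We have $E\,e^{-\varepsilon B}\le\exp(\mu(e^{-\varepsilon}-1))\le\exp(-\varepsilon\mu+\varepsilon^2\mu/2)$. By Markov's inequality, the probability is at most $e^{\varepsilon(1-\varepsilon)\mu}$ times this quantity. □

## 2. The Relaxation in the Euclidean Model

From now on $X_1,\dots,X_n$ are independent and uniform in $Q=[0,1]^2$, and $d_{ij}=\|X_i-X_j\|$ is Euclidean distance. The hypothesis of [1] is

$$k\to\infty\quad\text{and}\quad n/(k\log n)\to\infty.\tag{6}$$

**Theorem 1** ([1], Theorem 2). Under (6),

$$z_{LP}\sim\alpha\,n/\sqrt k\quad\text{a.s.},\qquad\text{where }\ \alpha=\frac{2}{3\sqrt\pi}=.376126\ldots$$

Partition $Q$ into $m^2$ equal square *cells*, each of diameter $h=\sqrt2/m$. For $k\ge2$ put

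$$r=\frac1{\sqrt{\pi k}},\qquad R=\frac1{\sqrt{\pi k}-2},$$

so that $k\pi r^2=1$ and $k\pi R^2=(1+2R)^2$. The next two lemmas are deterministic.

**Lemma 2.** If no cell is empty, then $z_{LP}\le n\left(\tfrac23R+h\right)$.

*Proof.* For $w\in\mathbb R^2$, let $w'$ be the point of $Q$ nearest to $w$. Let $X_{j(w)}$ be the sample point nearest to $w'$, taking the least index in a tie, and put $g(w)=\|w'-X_{j(w)}\|$. Since $\|X_i-w'\|\le\|X_i-w\|$, the triangle inequality gives

$$d_{i,j(w)}\le\|X_i-w\|+g(w).\tag{7}$$

Here $g\le h$, because no cell is empty.

The sets $V_j=\{w\in[-R,1+R]^2: j(w)=j\}$ partition a square of area $k\pi R^2$. This square contains the disc $B_i$ of radius $R$ about each $X_i$. Hence

$$x_j=\frac{\lambda(V_j)}{\pi R^2},\qquad y_{ij}=\frac{\lambda(V_j\cap B_i)}{\pi R^2}$$

satisfy (2), (3) and $0\le y_{ij}\le\min(x_j,1)$. If some $x_j$ exceed 1, move the excess to coordinates below 1, which is possible as $k\le n$. The solution is now feasible.

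The mean distance from the center of a disc of radius $R$ is $\frac23R$. So (7) gives, for every $i$,

$$\sum_jd_{ij}y_{ij}=\frac1{\pi R^2}\int_{B_i}d_{i,j(w)}\,dw\le\tfrac23R+h.\qquad\square$$

**Lemma 3.** If every cell contains at least $\theta n/m^2$ points, where $\theta>0$, then $z_{LP}\ge\theta n\left(\tfrac23r-h\right)$.

*Proof.* Let $(x,y)$ be feasible and put $c_i=\sum_jd_{ij}y_{ij}$. For $w\in Q$, let $c(w)$ be the least $c_i$ among the points $X_i$ in the cell of $w$. Summing cell by cell gives

$$\sum_ic_i\ge\theta n\int_Qc(w)\,dw.\tag{8}$$

If $i$ attains the minimum that defines $c(w)$, then $\|w-X_i\|\le h$. By (2) and (4),

$$c(w)+h\ \ge\ \sum_jy_{ij}\|w-X_j\|\ \ge\ r-\sum_jx_j\,(r-\|w-X_j\|)^+.\tag{9}$$

The integral of $(r-\|w-X_j\|)^+$ over the plane is $\pi r^3/3$, the volume of a cone. Integrating (9) over $Q$ and using (3), we get

$$\int_Qc(w)\,dw+h\ge r-k\pi r^3/3=\tfrac23r.$$

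Now apply (8). □

*Proof of Theorem 1.* Take $m=\lceil(kn/\log n)^{1/4}\rceil$ and $\varepsilon=m\sqrt{6(\log n)/n}$. By (6), $h=o(k^{-1/2})$ and $\varepsilon\to0$. By Lemma 1, for large $n$ the probability that some cell has fewer than $(1-\varepsilon)n/m^2$ points is at most $m^2n^{-3}\le n^{-2}$. Thus, almost surely, for all large $n$,

$$(1-\varepsilon)\left(\tfrac23r-h\right)\le z_{LP}/n\le\tfrac23R+h.$$

Both sides are asymptotic to $\alpha/\sqrt k$. □

## 3. The Gap in the Euclidean Model

In [1] the value of $z_{IP}$ is quoted from [6] and [8]. It also follows from the argument above when discs are replaced by hexagons.

The constant $\alpha$ is the mean distance from the center in a disc of area 1. A regular hexagon of area 1 has inradius $a=12^{-1/4}$, and its mean distance from the center is

$$\beta=4a^3\int_0^{\pi/6}\sec^3t\,dt=12^{-3/4}\left(\tfrac43+\log3\right)=.377196\ldots$$

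**Theorem 2** ([1], [6], [8]). Under (6), almost surely,

$$z_{IP}\sim\beta\,n/\sqrt k\qquad\text{and}\qquad\frac{z_{IP}-z_{LP}}{z_{IP}}\to1-\frac\alpha\beta\approx.00284.$$

For the lower bound on $z_{IP}$ we use Fejes Tóth's theorem on sums of moments ([3]; see [5] for a short proof). For the unit square it reads as follows. Let $f:[0,\infty)\to\mathbb R$ be nondecreasing, let $S$ be a set of $k$ points in the plane, and let $H_k$ be a regular hexagon of area $1/k$ centered at the origin. Then

$$\int_Qf(\operatorname{dist}(w,S))\,dw\ge k\int_{H_k}f(\|w\|)\,dw.\tag{10}$$

*Proof of Theorem 2.* Take $m$ and $\varepsilon$ as in the proof of Theorem 1. We may again assume that every cell has at least $(1-\varepsilon)n/m^2$ points.

For the upper bound, let $k>16$ and $s=1/(\sqrt k-4)$. Let $H$ be a regular hexagon of area $s^2$ centered at the origin. Its diameter is less than $2s$. Tile the plane by translates of $H$, and shift the tiling by a vector uniform in $H$. The tiles that meet $Q$ lie in $[-2s,1+2s]^2$, so there are at most $(1+4s)^2/s^2=k$ of them.

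For the center $w$ of each such tile, make $X_{j(w)}$ a median, and add arbitrary medians to reach $k$. The tile containing $X_i$ has center $X_i+v$ with $v$ uniform in $H$. Averaging (7) over the shift therefore gives

$$z_{IP}\le n(\beta s+h).\tag{11}$$

For the lower bound, let $(x,y)$ be an optimal integer solution, with set of medians $S$. The first inequality of (9) gives $c(w)+h\ge\operatorname{dist}(w,S)$. By (8), and (10) with $f(t)=t$,

$$z_{IP}\ge(1-\varepsilon)\,n\,(\beta/\sqrt k-h).$$

Both bounds are asymptotic to $\beta n/\sqrt k$. Theorem 1 now gives the limit of the gap. □

The statement that the relative gap is eventually below .3 percent needs only Lemmas 1 and 3 and the bound (11). It does not depend on (10).

## 4. Larger Values of k

When $k$ is of order $n/\log n$ or more, a grid fine enough for our purpose has empty cells. The argument tolerates a small proportion of them.

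**Theorem 3.** The conclusions of Theorems 1 and 2 hold whenever $k\to\infty$ and $k=o(n)$.

*Proof.* Take $m=\lceil(kn)^{1/4}\rceil$ and $\varepsilon=(4m^2/n)^{1/3}$. Again $h=o(k^{-1/2})$ and $\varepsilon\to0$. Call a cell *good* if it has at least $(1-\varepsilon)n/m^2$ points, and let $G$ be the union of the good cells.

We use a union bound over sets of cells, as in the Bretagnolle–Huber–Carol inequality (see [7]). If $\lambda(G)<1-\varepsilon$, then some union $A$ of cells has $\lambda(A)>\varepsilon$ and contains fewer than $(1-\varepsilon)n\lambda(A)$ points. By Lemma 1, this has probability at most

$$2^{m^2}e^{-\varepsilon^3n/2}=2^{m^2}e^{-2m^2}\le e^{-\sqrt n}.$$

So we may assume $\lambda(G)\ge1-\varepsilon$.

*Lower bounds.* The function $c$ is defined on $G$, and (8) holds with $\theta=1-\varepsilon$ and $G$ in place of $Q$. Integrating (9) over $G$ gives

$$z_{LP}\ge(1-\varepsilon)\,n\left(\tfrac23r-\varepsilon r-h\right).$$

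For $z_{IP}$, use (10) with $f(t)=\min(t,k^{-1/2})$. We have $f(\|w\|)=\|w\|$ on $H_k$, and $Q\setminus G$ contributes at most $\varepsilon/\sqrt k$ to the left side of (10). Since $c(w)+h\ge f(\operatorname{dist}(w,S))$ on $G$,

$$z_{IP}\ge(1-\varepsilon)\,n\left((\beta-\varepsilon)/\sqrt k-h\right).$$

*Upper bounds.* Both of our constructions are feasible for every configuration. Their costs were bounded by putting $w=X_i+v$ in (7) and averaging over $v$ in a disc or a hexagon, on which $\|v\|=O(k^{-1/2})$. It therefore suffices to replace the estimate $g\le h$ by

$$\frac1n\sum_ig(X_i+v)\le2h+\|v\|\,(3\varepsilon+2\|v\|),\tag{12}$$

whose right side is $o(k^{-1/2})$ uniformly in such $v$.

To prove (12), note that $g(w)\le\operatorname{dist}(w,X)$. In particular $g(X_i+v)\le\|v\|$ for every $i$. The set $F=G\cap(G-v)$ satisfies

$$\lambda(F)\ge\lambda(Q\cap(Q-v))-2\varepsilon\ge1-2\|v\|-2\varepsilon.$$

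The cells that meet $F$ are good, so together they contain at least $(1-\varepsilon)n\lambda(F)\ge(1-3\varepsilon-2\|v\|)n$ points. Each such point $X_i$ is within $h$ of some $u\in F$. Since $u+v\in G$, the point $u+v$ is within $h$ of a sample point. Hence $g(X_i+v)\le2h$ for these $i$, and (12) follows. □

## 5. Conclusion

For uniform points in the square, with $k\to\infty$ and $k=o(n)$, the relaxation pays per point asymptotically the mean distance from the center of a disc of area $1/k$. The integer program pays the same quantity for a regular hexagon. The gap of about .284 percent is the difference between these two shapes.

We have not treated the other results of [1], which concern the particular solution $x_j=k/n$, branch and bound, plant location, and non-Euclidean models. Our argument also does not determine the behavior of $z_{LP}/z_{IP}$ when $k$ is proportional to $n$. In that range the spacing of the points is comparable to the distance from a point to its median.
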